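# Slice weighted average regression without the linear design condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares slopes computed within slices of the response are known to lie in the central dimension reduction space under the linear design condition. We show that thin slices give the method a second source of validity. In the limit it recovers the whole space, with no design condition, whenever the conditional density of the response is an exponential tilt that is linear in the indices. The design condition is necessary for validity under all links, and the tilt condition is necessary for validity under all designs. Both results extend to polynomial fits of any degree $d$. A closed-form estimator based on sliding slices is root-$n$ consistent and asymptotically normal under either condition. We also bound the bias when neither holds. For smooth monotone single-index models with noise level $\sigma$, it is $O(\sigma^{d+2})$.

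**Keywords:** Central subspace, double robustness, influence function, least squares, slicing.

## 1 Introduction

A regression with many predictors is easier to study when a few linear combinations carry all the information about the response. Following Li (1991), let
$$Y=f(B^\top X,\varepsilon),\tag{1}$$
where $X\in\mathbb R^p$, the link $f$ is unknown, $\varepsilon$ is independent of $X$, and $B$ has $K<p$ orthonormal columns. Write $U=B^\top X$ and $P=BB^\top$. A subspace is a *dimension reduction subspace* if $Y$ and $X$ are independent given the projection of $X$ onto it. We take $\mathcal S_B=\operatorname{span}(B)$ to be the intersection of all such subspaces, the central dimension reduction space (CDRS; Cook, 1998).

Ordinary least squares (OLS; Brillinger, 1977; Li and Duan, 1989) and sliced inverse regression (SIR; Li, 1991) find directions in $\mathcal S_B$ in closed form, but they restrict the distribution of $X$. Methods that avoid this restriction typically smooth over the predictors, estimate their density, or solve nonlinear equations in $B$ (Xia et al., 2002; Newey and Ruud, 2005; Li and Dong, 2009; Ma and Zhu, 2012).

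Slice weighted average regression (SWAR) combines OLS slopes from slices of the response. Masioti et al. (2022) proved that its directions lie in $\mathcal S_B$ under two design conditions. The strongest result we know of is that of Klock et al. (2021), who need only the linear design condition. Neither result guarantees that all of $\mathcal S_B$ is found. We show that, for thin slices, the remaining design condition can be exchanged for a semiparametric condition on the model, under which the whole CDRS is recovered. We also show that each of the two conditions is best possible.

Section 2 reviews the earlier results and Section 3 contains the main theorem. Section 4 gives a root-$n$ estimator and its influence function, and Section 5 bounds the bias when neither condition holds. Examples and a discussion follow in Sections 6 and 7. The proofs are in the Appendix.

## 2 Least squares methods for dimension reduction

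The existing theory uses two conditions on the predictors.

**Condition 1 (linear design).** $E(X\mid U)$ is an affine function of $U$.

**Condition 2 (constant variance).** $\operatorname{Var}(X\mid U)$ is constant.

Requiring Condition 1 for every $B$ forces $X$ to be elliptical (Eaton, 1986).

### 2.1 Ordinary least squares

Under Condition 1 the OLS slope lies in $\mathcal S_B$, as do slopes defined by other convex criteria (Li and Duan, 1989). For $K=1$, Duan and Li (1991) gave a tight bound on the bias of OLS when the condition fails. It combines the nonlinearity of $E(X\mid U)$ with the lack of fit of the linear regression.

### 2.2 Slice weighted average regression

For a slice $S$ of the range of $Y$, let
$$b_S=\operatorname{Var}(X\mid Y\in S)^{-1}\operatorname{Cov}(X,Y\mid Y\in S).$$
Given slices $S_1,\dots,S_H$ and positive weights $w_h$, the SWAR matrix is $\sum_h w_hb_{S_h}b_{S_h}^\top$. Theorem 1 of Masioti et al. (2022) places its range in $\mathcal S_B$ under Conditions 1 and 2. Klock et al. (2021, Proposition 3), who call the method response-conditional least squares, obtain this under Condition 1 alone.

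## 3 SWAR with thin slices

We allow a polynomial of degree $d\ge1$ to be fitted in each slice, so that $d=1$ gives SWAR. Assume $E\|X\|^{2d}<\infty$. Let $\mathcal P_d$ be the polynomials in $x$ of degree at most $d$, and let $\mathcal U_d\subset\mathcal P_d$ consist of those that depend only on $u=B^\top x$. Let $\phi(x)$ list the monomials of degrees $1,\dots,d$. Apart from its intercept, the least squares fit in slice $S$ is $q_S=a_S^\top\phi$, where
$$a_S=\operatorname{Var}\{\phi(X)\mid Y\in S\}^{-1}\operatorname{Cov}\{\phi(X),Y\mid Y\in S\}.$$

Fix a compact box $\Omega\subset\mathbb R^p$ with nonempty interior, and let $\nu$ be the uniform distribution on it. Define
$$G(a,\tilde a)=\int\nabla(a^\top\phi)\,\nabla(\tilde a^\top\phi)^\top d\nu,\qquad R=\sum_{h=1}^H w_h\,G(a_{S_h},a_{S_h}).\tag{2}$$
For $d=1$ we have $G(a,\tilde a)=a\tilde a^\top$, and $R$ is the SWAR matrix. In general the range of $G(a,a)$ is spanned by the gradients of $a^\top\phi$. It lies in $\mathcal S_B$ exactly when $a^\top\phi\in\mathcal U_d$.

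**Condition 3 (polynomial design).** $E\{q(X)\mid U\}\in\mathcal U_d$ for every $q\in\mathcal P_d$.

For $d=1$ this is Condition 1. For $d=2$ it follows from Conditions 1 and 2, and a normal $X$ satisfies it for every $d$. The next lemma is a Hilbert space form of the idea of Duan and Li (1991).

**Lemma 1.** *Consider $L^2$ of any law of $X$ under which $\operatorname{Var}\{\phi(X)\}$ is finite and nonsingular. Let $\Pi$ be the projection onto $\mathcal P_d$, and put*
$$\delta=\sup\{\|E(v\mid U)\|:\ v\in\mathcal P_d,\ v\perp\mathcal U_d,\ \|v\|=1\}.$$
*Then every square integrable $g=g(U)$ satisfies*
$$\operatorname{dist}(\Pi g,\mathcal U_d)\le\delta\,\operatorname{dist}(g,\mathcal U_d).$$
*The constant is sharp, and $\delta=0$ if and only if the law satisfies Condition 3.*

Conditioning on $Y$ does not change the law of $X$ given $U$. Applying Lemma 1 within a slice, with $g=E(Y\mid U,Y\in S)$, therefore gives $q_S\in\mathcal U_d$ under Condition 3. This recovers both results of Section 2.2. Our aim is to make the other factor in the bound vanish.

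**Assumption 1.** $X$ has a Lebesgue density, and $U$ lies almost surely in an open set $\mathcal O$. Given $U=u\in\mathcal O$, the response has a density $\pi(y\mid u)>0$ on an open interval $I$, with $\pi$ and $\partial_y\pi$ continuous on $I\times\mathcal O$. Writing $s(y,u)=\partial_y\log\pi(y\mid u)$, for every compact $J\subset I$,
$$E\Big[\sup_{y\in J}\pi(y\mid U)\{1+\|X\|^{2d}+s(y,U)^2\}\Big]<\infty.$$

No symmetry or smoothness is required of the density of $X$. Let $\pi(y)$ be the marginal density of $Y$, and put
$$m(y)=E\{\phi(X)\mid Y=y\},\qquad C(y)=\operatorname{Var}\{\phi(X)\mid Y=y\},$$
$$a(y)=C(y)^{-1}m'(y),\qquad q_y=a(y)^\top\phi.$$
We call $\mathcal T_d=\operatorname{span}\{\nabla q_y(x):y\in I,\ x\in\mathbb R^p\}$ the *thin-slice space*.

**Lemma 2.** *Let Assumption 1 hold. Up to a constant, $q_y$ is the projection of $s(y,U)$ onto $\mathcal P_d$ under the law of $X$ given $Y=y$. For a compact interval $J\subset I$ and intervals $S\subset J$ whose length tends to zero,*
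$$a_S/\operatorname{Var}(Y\mid Y\in S)-a(y)\to0$$
*uniformly in $S$ and $y\in S$. If the slices partition $J$ with mesh tending to zero, and $w_h=\Pr(Y\in S_h)/\operatorname{Var}(Y\mid Y\in S_h)^2$, then*
$$R\to R_J=\int_J G\{a(y),a(y)\}\,\pi(y)\,dy.$$
*The range of $R_J$ lies in $\mathcal T_d$, and equals $\mathcal T_d$ for all sufficiently large $J$.*

For slices of equal length, these weights are asymptotically proportional to the usual weights $\Pr(Y\in S_h)$.

Thus least squares in a thin slice fits the score $s(y,\cdot)$. Fitting derivatives of log densities by least squares is the idea of score matching (Hyvärinen, 2005), and Sasaki et al. (2018) used it for dimension reduction with the gradient in $x$. Here the derivative is in $y$, which leads to the following condition.

**Condition 4 (polynomial score).** For each $y\in I$, $s(y,\cdot)$ is a polynomial of degree at most $d$ on $\mathcal O$.

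Equivalently, with $\phi_0(u)$ listing the monomials in $u$ of degrees $1,\dots,d$,
$$\pi(y\mid u)=\exp\{\theta_0(y)+\theta(y)^\top\phi_0(u)-\kappa(u)\},\tag{3}$$
where $\theta_0$ and $\theta$ are unspecified $C^1$ functions and $\kappa$ is the normalizer. This is a semiparametric odds ratio model in the sense of Chen (2007). It restricts only the law of $Y$ given $X$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If Condition 3 or Condition 4 holds, then $\mathcal T_d\subset\mathcal S_B$. In particular, every eigenvector of $R_J$ with a nonzero eigenvalue lies in $\mathcal S_B$.*
2. *If Condition 4 holds, then $\mathcal T_d=\mathcal S_B$, whatever the distribution of $X$.*
3. *For every distribution of $X$ that violates Condition 3, there is a $\pi$ for which $\mathcal T_d\not\subset\operatorname{span}(B)$.*
4. *For every $\pi$ that violates Condition 4, there is a distribution of $X$ for which $\mathcal T_d\not\subset\operatorname{span}(B)$.*
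5. *For every $\pi$ that depends on $u$, there are a distribution of $X$ and a compact interval $S$ for which $q_S\notin\mathcal U_d$.*

*The examples in parts 3–5 satisfy Assumption 1.*

The lemmas are proved in Appendix A and the theorem in Appendix B.

**Remark 1.** Parts 1, 3 and 4 show that thin-slice SWAR is unbiased for all links exactly under Condition 3, and for all designs exactly under Condition 4. The user need not know which condition holds. Part 5 shows that the limit is needed: no nontrivial model makes all fixed slices unbiased under all designs.

## 4 Estimation and the influence function

A thin slice contains little signal, so its fit converges slowly. We recover the root-$n$ rate by sliding the slice along the data and averaging the fits before taking outer products. Overlapping slices were used for SIR by Zhang et al. (2019).

Let $F$ be the distribution function of $Y$. In this section $m$, $C$, $a$ and $R_J$ refer to the uniform response $T=F(Y)$. This multiplies each $a(y)$ by a positive scalar and leaves $\mathcal T_d$ unchanged. Fix a compact interval $J\subset(0,1)$ and a $C^2$ function $\chi$ that is positive in the interior of $J$ and zero elsewhere. For $n$ independent observations and an integer $k$, the algorithm is as follows.

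**Step 1.** Sort the observations by response, and let $\Phi_i$ be the value of $\phi(X)$ for the $i$th.

**Step 2.** For each $j$ with $j/n\in J$, form the slice with indices $j-k,\dots,j+k$. Let $\widehat\Sigma_j$ be the covariance matrix of the $\Phi_i$ in it, with divisor $2k+1$.

**Step 3.** Regress $i/n$ on $\Phi_i$ in the slice by OLS, and divide by the slice variance of $i/n$. This gives
$$\widehat a_j=\widehat\Sigma_j^{-1}\sum_{r=-k}^k c_r\Phi_{j+r},\qquad c_r=\frac{nr}{\sum_{l=-k}^k l^2}.$$

**Step 4.** With $\omega(t,t')=\chi(t)\chi(t')e^{tt'}$, form
$$\widehat R=n^{-2}\sum_{j,j'}\omega(j/n,j'/n)\,G(\widehat a_j,\widehat a_{j'}).$$

**Step 5.** Return the leading eigenvectors of $\widehat R$.

For $l=0,1,\dots$, put $\omega_l(t)=\chi(t)t^l/\sqrt{l!}$ and $\bar a_l=\int\omega_la$. Since $\omega(t,t')=\sum_l\omega_l(t)\omega_l(t')$, the target of $\widehat R$ is $R_*=\sum_lG(\bar a_l,\bar a_l)$. With $z=\phi(x)-m(t)$ and $L_l(t)=\int_0^t\omega_l'a$, define
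$$\psi_l(t,x)=-(\omega_lC^{-1})'(t)\,z-\omega_l(t)C(t)^{-1}\{zz^\top-C(t)\}a(t)-L_l(t)+\int_0^1L_l,\tag{4}$$
and let $\Psi=\sum_l\{G(\psi_l,\bar a_l)+G(\bar a_l,\psi_l)\}$.

**Assumption 2.** On $(0,1)$, $m$ is $C^3$ and $C$ is $C^2$. The third moments of $\phi(X)$ given $T=t$ are $C^1$, and $E(\|\phi(X)\|^8\mid T=t)$ is locally bounded.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $k/n^{2/3}\to\infty$ and $k/n^{3/4}\to0$. Then $R_*$ has the same range as $R_J$. Let $P_*$ project onto this range, and let $\widehat P$ project onto the leading $\operatorname{rank}(R_*)$ eigenvectors of $\widehat R$. Then*
$$\widehat P-P_*=\frac1n\sum_{i=1}^n\mathrm{IF}\{F(Y_i),X_i\}+o_P(n^{-1/2}),$$
*where, with $R_*^+$ the Moore–Penrose inverse,*
$$\mathrm{IF}=(I_p-P_*)\Psi R_*^++R_*^+\Psi(I_p-P_*).$$
*Hence $\sqrt n\operatorname{vec}(\widehat P-P_*)$ is asymptotically normal with mean zero and variance $E\{\operatorname{vec}(\mathrm{IF})\operatorname{vec}(\mathrm{IF})^\top\}$. Under Condition 3 or Condition 4, $P_*$ projects onto a subspace of $\mathcal S_B$. Under Condition 4, $P_*=P$ for all sufficiently large $J$.*

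The proof is in Appendix C. The rate comes from cancellation: each observation enters neighbouring slices with coefficients $c_r$ that sum to zero.

**Remark 2.** Ordinary SWAR is also consistent in this setting. Apply it to the ranks in $J$, with disjoint, equally weighted slices of size $2k+1$. Appendix C shows that its matrix, suitably scaled, converges in probability to $R_J$.

## 5 Bias when neither condition holds

### 5.1 Monotone single-index models

Let $K=1$ and $B=\beta$, and let $V$ be the coordinates of $X$ in an orthonormal basis of $\beta^\perp$. We consider bounded noise and slices at least as wide as the noise, as in Kereta et al. (2021). Assumption 1 is replaced by the following.

**Assumption 3.** $U$ is supported on a compact interval $\mathcal I$, where its density is bounded away from zero and infinity. We have $|Y-g(U)|\le\sigma$ for some $g\in C^{d+1}(\mathcal I)$ with $g'>0$. The moments $M_\alpha(u)=E(V^\alpha\mid U=u)$, for multi-indices $|\alpha|\le2d$, belong to $C^{d+1}(\mathcal I)$. The matrix $\{M_{\alpha+\alpha'}(u)\}_{|\alpha|,|\alpha'|\le d}$ is positive definite on $\mathcal I$.

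Let $\bar b_S=E\{\nabla q_S(X)\mid Y\in S\}$. For $d=1$ this is the slice slope $b_S$.

**Theorem 3.** *Under Assumption 3 there are positive constants $A,\ell_0,c$, depending only on $d$, $g$ and the law of $(U,V)$, with the following property. For every interval $S\subset g(\mathcal I)$ of length $\ell>0$ with $A\sigma\le\ell\le\ell_0$, we have $\beta^\top\bar b_S>0$ and*
$$\frac{\|(I_p-P)\bar b_S\|}{\beta^\top\bar b_S}\le c\,\ell^{d+1}(\sigma+\ell^{d+1}).$$

Taking $\ell=A\sigma$ gives an angular bias of $O(\sigma^{d+2})$. For SWAR itself the bias is $O(\sigma^3)$, and it is $O(\ell^4)$ without noise. The proof is in Appendix D.

### 5.2 Increasing the degree

For general $K$ and any noise level, the bias vanishes as the degree grows.

**Theorem 4.** *Let Assumption 1 hold. Suppose that $X$ is supported on $\Omega$, with density bounded away from zero there, and that $B^\top\Omega\subset\mathcal O$. Suppose that the $u$-derivatives of $s$ up to order $r\ge3$ are continuous on $I\times\mathcal O$. For every sufficiently large fixed $J$, the projection $P_d$ onto the leading $K$ eigenvectors of $R_J$ satisfies*
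$$\|P_d-P\|=O(d^{2-r})\qquad(d\to\infty).$$

The proof is in Appendix E.

## 6 Some examples

**Model 1.** Let $\Lambda(Y)=g(U)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$, $g$ is a polynomial of degree at most $d$, and $\Lambda:I\to\mathbb R$ is an unknown increasing $C^2$ diffeomorphism. Then
$$s(y,u)=\sigma^{-2}\Lambda'(y)\{g(u)-\Lambda(y)\}+\Lambda''(y)/\Lambda'(y),$$
so Condition 4 holds. The normal density has bounded derivatives, so Assumptions 1 and 2 hold whenever $X$ has a density and $E\|X\|^{8d}<\infty$. For every such design, Theorem 2 with $J$ large enough estimates the whole CDRS at the root-$n$ rate. This covers symmetric links such as $g(u)=u_1u_2$ with $d=2$, and the multiple-index simulation model of Masioti et al. (2022) with $d=3$.

For a concrete case, take independent standard normal $U,Z,\varepsilon$, and let $X=(U,\,U^2-1+Z)^\top$ and $Y=e^{U+\varepsilon}$. The CDRS is spanned by $(1,0)^\top$, but the OLS slope is proportional to $(3,1)^\top$. With $\log Y$ as the response and $d=1$,
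$$m(y)=\begin{pmatrix}y/2\\ y^2/4-1/2\end{pmatrix},\qquad C(y)=\frac12\begin{pmatrix}1&y\\ y&y^2+3\end{pmatrix}.$$
The curve $m$ spans the plane, so SIR has a spurious second direction. In contrast, $C(y)^{-1}m'(y)=(1,0)^\top$ for every $y$.

**Model 2.** Let $B=(\beta_1,\beta_2)$ with $U_2>0$, and let $Y\mid X\sim N(U_1/U_2,\,1/U_2)$. Then $s(y,u)=u_1-yu_2$. For any such $X$ with a density and three moments, linear fits give $a(y)=\beta_1-y\beta_2$, and so recover both directions.

## 7 Discussion

Thin-slice least squares is doubly robust: it is valid if either the design or the score is polynomial of the fitted degree. Related protection is available from convex likelihood fits (Li and Duan, 1989) and from the estimating equations of Ma and Zhu (2012). Here it is obtained in closed form, without fitting $\theta_0$ or $\kappa$ in (3) and without smoothing over the predictors.

Theorems 1, 2 and 4 need a continuous response. Under Condition 3 alone, a given degree may find only part of the CDRS. Theorem 2 keeps $p$ and $d$ fixed and makes no claim of efficiency, while Theorems 3 and 4 concern population bias.

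## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\Pi_0$ be the projection onto $\mathcal U_d$. For a unit vector $v\in\mathcal P_d$ orthogonal to $\mathcal U_d$,
$$\langle\Pi g,v\rangle=\langle g-\Pi_0g,v\rangle=\langle g-\Pi_0g,E(v\mid U)\rangle\le\delta\|g-\Pi_0g\|.$$
The supremum of the left side over $v$ is $\operatorname{dist}(\Pi g,\mathcal U_d)$, which proves the bound.

Each such $E(v\mid U)$ is orthogonal to $\mathcal U_d$. If $v$ attains $\delta$, then $g=E(v\mid U)$ has $\operatorname{dist}(g,\mathcal U_d)=\delta$ and $\langle\Pi g,v\rangle=\delta^2$, so the bound is sharp. Under Condition 3, $E(v\mid U)$ also belongs to $\mathcal U_d$ and hence vanishes. Conversely, $\delta=0$ gives $E(q\mid U)=\Pi_0q$ for all $q\in\mathcal P_d$. ∎

*Lemma 2.* The law of $X$ given $Y=y$ has density $\pi(y\mid U)/\pi(y)$ with respect to the law of $X$. It therefore has a Lebesgue density, so $C(y)$ is positive definite. We have
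$$|\partial_y\pi|(1+\|\phi\|)\le\pi\{s^2+(1+\|\phi\|)^2\}.$$
By Assumption 1 and dominated convergence, $C$ is continuous, $m$ is $C^1$, and
$$m'(y)=\operatorname{Cov}\{\phi(X),s(y,U)\mid Y=y\}.$$
This proves the first assertion.

Let $Y_1,Y_2$ be independent draws from the law of $Y$ given $Y\in S$. Then
$$\frac{\operatorname{Cov}\{\phi(X),Y\mid Y\in S\}}{\operatorname{Var}(Y\mid Y\in S)}=\frac{E[\{m(Y_1)-m(Y_2)\}(Y_1-Y_2)]}{E(Y_1-Y_2)^2},$$
which is a weighted average of $m'$ over $S$. Also, $\operatorname{Var}\{\phi(X)\mid Y\in S\}=EC(Y_1)+\operatorname{Var}m(Y_1)$. Uniform continuity on $J$ gives both limits.

Finally, by continuity in $y$, $v^\top R_Jv=0$ if and only if the polynomial $v^\top\nabla q_y$ vanishes for every $y\in J$. So the range of $R_J$ is spanned by the gradients of the $q_y$ with $y\in J$. Finitely many values of $y$ suffice to span $\mathcal T_d$. ∎

## Appendix B. Proof of Theorem 1

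*Part 1.* Apply Lemma 1 to $g=s(y,U)$ under the law of $X$ given $Y=y$. Condition 3 gives $\delta=0$, and Condition 4 gives $\operatorname{dist}(g,\mathcal U_d)=0$. In either case $q_y\in\mathcal U_d$ by Lemma 2.

*Part 2.* Under Condition 4, $s(y,B^\top x)-q_y(x)$ is a function of $y$ alone. The polynomial $q_y$ depends on $x$ only through its projection onto $\mathcal T_d$. For any fixed $y_0\in I$, the density $\pi(\cdot\mid B^\top x)$ is the normalization of
$$y\mapsto\exp\int_{y_0}^y s(t,B^\top x)\,dt,\tag{5}$$
so it too depends only on that projection. Hence $\mathcal T_d$ is a dimension reduction subspace and contains the CDRS. Part 1 gives equality.

*Part 3.* By Lemma 1, under the law of $X$ there is a $v\in\mathcal P_d$ with $v\perp\mathcal U_d$ and $E(v\mid U)\ne0$. Choose a continuous $g$ with $|g|\le1/2$ and $E\{g(U)v(X)\}\neq0$. Set
$$\pi(y\mid u)=\{1+yg(u)\}/2,\qquad -1<y<1.$$
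Assumption 1 holds because $\pi$ and $s$ are bounded. Given $Y=0$, $X$ has its marginal law, and $s(0,u)=g(u)$. Thus $\langle q_0,v\rangle=\langle g,v\rangle\neq0$, and $q_0\notin\mathcal U_d$.

*Part 4.* Suppose $s(y_0,\cdot)$ is not a polynomial of degree at most $d$ on $\mathcal O$. The same is then true on some bounded open set $\mathcal O_1$ with closure in $\mathcal O$. Indeed, an increasing sequence of such sets exhausts $\mathcal O$, and polynomials that agree on a nonempty open set coincide.

Let $U$ be uniform on $\mathcal O_1$. Let $e(U)$ be the residual from projecting $s(y_0,U)$ onto $\mathcal U_d$ under the law of $U$ given $Y=y_0$. It is bounded and, by continuity, nonzero in $L^2$. Take a unit vector $\gamma\perp\operatorname{span}(B)$ and $Z\sim N(0,I_p)$ independent of $(U,Y)$, and put
$$X=BU+(I_p-P)Z+\gamma e(U).$$
Then $B^\top X=U$, and $X$ has a density and all moments. Assumption 1 holds because $\pi$ and $s$ are bounded on $J\times\mathcal O_1$.

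Given $Y=y_0$, the linear function $\gamma^\top X=\gamma^\top Z+e(U)$ is orthogonal to $\mathcal U_d$. However,
$$\langle q_{y_0},\gamma^\top X\rangle=\langle s(y_0,U),\gamma^\top X\rangle=\|e\|^2>0.$$
Hence $q_{y_0}\notin\mathcal U_d$.

*Part 5.* Suppose $q_S\in\mathcal U_d$ for all compact intervals $S\subset I$ and all designs satisfying Assumption 1. By Lemma 2 and part 4, Condition 4 holds.

Let $g_S(u)=E(Y\mid U=u,Y\in S)$. Up to a constant, $q_S$ is its projection onto $\mathcal P_d$ given $Y\in S$. Repeat the construction of part 4 with $g_S$ in place of $s(y_0,\cdot)$ and $Y\in S$ in place of $Y=y_0$. It shows that $g_S$ must be a polynomial on $\mathcal O$. By (3),
$$g_S(u)=\frac{\int_S y\,e^{\theta_0(y)+\theta(y)^\top\phi_0(u)}\,dy}{\int_S e^{\theta_0(y)+\theta(y)^\top\phi_0(u)}\,dy}.$$
The right side is bounded and real analytic on all of $\mathbb R^K$. It agrees with a polynomial on an open set, so it is constant. Thus $a_S=0$ for all $S$, and Lemma 2 gives $a(y)=0$. Under Condition 4 this means that $s$, and hence $\pi$ by (5), does not depend on $u$. ∎

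## Appendix C. Proof of Theorem 2

We have $v^\top R_*v=0$ if and only if $\int\chi(t)t^l\,v^\top\nabla q_t(x)\,dt=0$ for all $l$ and $x$. By the Weierstrass theorem, this means $v^\top\nabla q_t\equiv0$ for every $t\in J$. Hence $R_*$ and $R_J$ have the same range, and the last two assertions follow from Lemma 2 and Theorem 1.

For the expansion we condition on the ordered responses, as in Hsing and Carroll (1992).

### C.1 Preliminaries

Let $T_1<\dots<T_n$ be the ordered values of $F(Y_i)$, and put $e_i=T_i-i/n$. Choose a smooth map $\rho:[0,1]\to(0,1)$ that is the identity near $J$. Replace the law of $X$ given $T=t$ by its law given $T=\rho(t)$, leaving the observations near $J$ unchanged. This does not alter (4). Since $\max_i|e_i|\to0$ in probability, it alters $\widehat R$ only with probability tending to zero. We may therefore assume that Assumption 2 holds with uniform bounds on $[0,1]$, and that $C(t)\succeq\lambda I$ for some $\lambda>0$.

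Write $O_q(b)$ for a quantity whose $L^q$ norm is at most a constant times $b$, uniformly in $n$ and the indices. Put $\tau=k/n$ and $\eta=nk^{-3/2}$. Then $\eta\to0$ and $\tau^2=o(n^{-1/2})$, while $k^{-1/2}=\tau\eta$ and $\sqrt k/n=\tau^2\eta$.

The variable $|T_{j+r}-T_j|$ has a beta distribution with parameters $|r|$ and $n+1-|r|$, whose centred $L^q$ norm is $O(|r|^{1/2}/n)$. The same applies to $T_j$ with $j$ in place of $|r|$. Hence, for every finite $q$ and $|r|\le k$,
$$e_j=O_q(n^{-1/2}),\qquad T_{j+r}-T_j=r/n+O_q(\tau^2).\tag{6}$$
The coefficients in Step 3 satisfy
$$\sum c_r=\sum c_rr^2=0,\quad\sum c_r\frac rn=1,\quad\sum|c_r|=O(\tau^{-1}),\quad\sum c_r^2=O(\eta^2).\tag{7}$$

Put $C_i=C(T_i)$, $a_i=a(T_i)$, $z_i=\Phi_i-m(T_i)$ and $\xi_i=z_iz_i^\top-C_i$. Given $T_1,\dots,T_n$, the pairs $(z_i,\xi_i)$ are independent and centred. Define
$$N_j=\sum_rc_rz_{j+r},\qquad \bar\xi_j=\frac1{2k+1}\sum_r\xi_{j+r},\qquad D_j=\sum_rc_rT_{j+r}=1+\sum_rc_re_{j+r}.$$
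The Marcinkiewicz–Zygmund inequality, applied conditionally, gives $N_j=O_4(\eta)$ and $\bar\xi_j=O_4(k^{-1/2})$. By (6) and (7), $D_j=1+O_q(\tau)$.

### C.2 Expansion within a slice

Expand $m$ about $T_j$ to second order. The quadratic term contributes $O_q(\tau^2)$, because $(T_{j+r}-T_j)^2=(r/n)^2+O_q(\tau^3)$ and $\sum c_rr^2=0$. The cubic remainder has the same order. Thus
$$\sum_rc_r\Phi_{j+r}=m'(T_j)D_j+N_j+O_4(\tau^2).\tag{8}$$

Next consider the terms of $\widehat\Sigma_j$:

- The slice average of the $C_i$ is $C_j+O_4(\tau^2)$, by (6) and the symmetry of the slice.
- The outer square of the slice average of the $z_i$ is $O_4(k^{-1})$.
- The slice covariance of the $m(T_i)$ is $O_4(\tau^2)$.
- The slice covariance between the $m(T_i)$ and the $z_i$ is $O_4(\tau k^{-1/2})$.

Therefore
$$\Delta_j:=\widehat\Sigma_j-C_j=\bar\xi_j+O_4(\tau^2)=O_4(k^{-1/2}).\tag{9}$$
By Markov's inequality, the event $\mathcal A=\{\max_j\|\Delta_j\|\le\lambda/2\}$ has probability $1-O(nk^{-2})\to1$. On $\mathcal A$, $\widehat\Sigma_j^{-1}$ is bounded and equals $C_j^{-1}-C_j^{-1}\Delta_jC_j^{-1}+O(\|\Delta_j\|^2)$. Multiplying by (8) gives
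$$\widehat a_j=a_jD_j+C_j^{-1}N_j-C_j^{-1}\bar\xi_ja_j-C_j^{-1}\bar\xi_jC_j^{-1}N_j+\zeta_j,\tag{10}$$
where $1_{\mathcal A}\zeta_j=O_1(\tau^2)$.

Equations (6), (8) and (9) also give $1_{\mathcal A}\{\widehat a_j-a(j/n)\}=O_2(\eta+\tau)$. Remark 2 follows by a Riemann sum.

### C.3 Averaging over slices

Let $w$ be supported in $J$, with $\|w\|_{C^2}\le1$. We apply $n^{-1}\sum_jw(j/n)$ to the first four terms of (10). All bounds are uniform in $w$.

*First term.* Since $a$ is $C^2$,
$$a_jD_j=a(j/n)+a'(j/n)e_j+a(j/n)\sum_rc_re_{j+r}+O_1(\tau n^{-1/2}).$$
By (7), $\sum_rc_r(wa)\{(i-r)/n\}=-(wa)'(i/n)+O(\tau)$. After exchanging the sums, the average is
$$\int wa-\frac1n\sum_i(w'a)(i/n)\,e_i+O_1(\tau n^{-1/2}).$$
With $L(t)=\int_0^tw'a$, we have $(w'a)(i/n)e_i=L(T_i)-L(i/n)+O_1(n^{-1})$. The average is therefore
$$\int wa-\frac1n\sum_i\Big\{L(T_i)-\int_0^1L\Big\}+O_1(\tau n^{-1/2}).$$

*Second term.* The average is $n^{-1}\sum_iA_iz_i$, where $A_i=\sum_rc_rw\{(i-r)/n\}C_{i-r}^{-1}$. By (6),
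$$w\{(i-r)/n\}C_{i-r}^{-1}=w(i/n)C_i^{-1}-\frac rn\{w'(i/n)C_i^{-1}+w(i/n)(C^{-1})'(T_i)\}+O_2(\tau^2).$$
So (7) gives $A_i=-(wC^{-1})'(T_i)+O_2(\tau)$. The errors are functions of $T_1,\dots,T_n$, so conditional independence makes the average
$$-\frac1n\sum_i(wC^{-1})'(T_i)z_i+O_2(\tau n^{-1/2}).$$

*Third term.* After exchanging the sums, the linear map applied to $\xi_i$ differs by $O_2(\tau)$ from $\xi\mapsto -w(T_i)C_i^{-1}\xi a_i$. By the same argument, the average is
$$-\frac1n\sum_iw(T_i)C_i^{-1}\xi_ia_i+O_2(\tau n^{-1/2}).$$

*Fourth term.* Put $W_j=C_j^{-1}\bar\xi_jC_j^{-1}N_j$, so that $W_j=O_2(\eta k^{-1/2})$. Its conditional mean is
$$\frac1{2k+1}\sum_rc_r\,C_j^{-1}E(z_{j+r}z_{j+r}^\top C_j^{-1}z_{j+r}\mid T_1,\dots,T_n).$$
The third central moments are Lipschitz in $t$ and $\sum c_r=0$, so this is $O_1(k^{-1})$. The variables $W_j$ and $W_{j'}$ are conditionally independent when $|j-j'|>2k$. The average of their conditionally centred versions therefore has second moment $O(n^{-2}\cdot nk\cdot\eta^2/k)=O(\eta^2/n)$.

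### C.4 Conclusion

Let $\widetilde a_l=n^{-1}\sum_j\omega_l(j/n)\widehat a_j$. Section C.3 and (10) give
$$E\,1_{\mathcal A}\Big\|\widetilde a_l-\bar a_l-\frac1n\sum_i\psi_l\{F(Y_i),X_i\}\Big\|\le c\|\omega_l\|_{C^2}\{\tau^2+(\tau+\eta)n^{-1/2}\}.$$
The last factor is $o(n^{-1/2})$. Each $\psi_l$ has mean zero and $L^2$ norm at most $c\|\omega_l\|_{C^2}$, and $\sum_l\|\omega_l\|_{C^2}<\infty$. Hence $\sum_l\|\widetilde a_l-\bar a_l\|=O_P(n^{-1/2})$. Since $\widehat R=\sum_lG(\widetilde a_l,\widetilde a_l)$ and $G$ is bilinear,
$$\widehat R-R_*=\frac1n\sum_i\Psi\{F(Y_i),X_i\}+o_P(n^{-1/2}).$$

A small symmetric perturbation $\Delta$ of $R_*$ changes its leading eigenprojection by
$$(I_p-P_*)\Delta R_*^++R_*^+\Delta(I_p-P_*)+O(\|\Delta\|^2)$$
(Kato, 1966, Chapter II). This expansion and the central limit theorem finish the proof. ∎

## Appendix D. Proof of Theorem 3

Take $A\ge4$ and $\ell_0\le1$. All expectations, norms and projections are conditional on $Y\in S$. This conditioning leaves the functions $M_\alpha$ unchanged.

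Within the slice, $U$ lies in an interval $\mathcal I_S$ of length $O(\ell)$. The event $Y\in S$ is certain when $g(U)$ lies in the open middle half of $S$. So the conditional density of $U$ is at least $c_1/\ell$ on a subinterval of length at least $c_1\ell$, for a constant $c_1>0$. Let $H_0=1,H_1,\dots,H_d$ be the orthonormal polynomials of $U$. Rescaling and the equivalence of norms on polynomials give $\sup_{\mathcal I_S}|H_b'|=O(1/\ell)$.

Suppose that $\zeta(U)$ is orthogonal to all polynomials in $U$ of degree less than $j$, where $b\le j\le d+1$. Then
$$E(\zeta M_\alpha H_b)=O(\ell^{j-b}\|\zeta\|).\tag{11}$$
To see this, subtract from $M_\alpha$ its Taylor polynomial of degree $j-b-1$ at a point of $\mathcal I_S$ (nothing if $j=b$), and use the Cauchy–Schwarz inequality.

The functions $V^\alpha H_b(U)$ with $|\alpha|+b\le d$ form a basis of $\mathcal P_d$. Let $\Gamma$ be their Gram matrix. By Assumption 3 and the orthonormality of the $H_b$, $\Gamma\succeq\lambda I$ for a fixed $\lambda>0$. By (11),
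$$\Gamma_{(\alpha,b),(\alpha',b')}=O(\ell^{|b-b'|}).$$
Let $D$ be diagonal, with entry $\ell^b$ in position $(\alpha,b)$. Then $D\Gamma D^{-1}$ has bounded entries, and its determinant $\det\Gamma$ is bounded away from zero. By Cramer's rule its inverse is bounded.

Let $e(U)$ be the residual from projecting $E(Y\mid U)$ onto $\mathcal U_d$. Taylor's theorem for $g$ gives $\|e\|=O(\sigma+\ell^{d+1})$. Up to an element of $\mathcal U_d$, $q_S$ equals $\Pi e=\sum z_{\alpha b}V^\alpha H_b$. Here $\Gamma z=t$, and by (11)
$$t_{\alpha b}=E(eM_\alpha H_b)=O(\ell^{d+1-b}\|e\|).$$
It follows that $Dz=(D\Gamma D^{-1})^{-1}Dt=O(\ell^{d+1}\|e\|)$. Equation (11) also gives $E(M_\alpha H_b)=O(\ell^b)$. Writing $1_i$ for the $i$th unit multi-index, we obtain
$$E(\partial q_S/\partial v_i)=\sum_{\alpha_i\ge1,\;b} z_{\alpha b}\,\alpha_i\,E(M_{\alpha-1_i}H_b)=O(\ell^{d+1}\|e\|).$$
This bounds the numerator.

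For the denominator, fix $u_0\in\mathcal I_S$. In the slice, $Y=g(u_0)+g'(u_0)(U-u_0)+O(\sigma+\ell^2)$. Since $\Gamma\succeq\lambda I$, the projection of the remainder has coefficients $O(\sigma+\ell^2)$. Since $E(M_\alpha H_b')=O(1/\ell)$,
$$\beta^\top\bar b_S=g'(u_0)+O(\sigma/\ell+\ell).$$
This exceeds $\min g'/2$ when $A$ is large and $\ell_0$ is small. ∎

## Appendix E. Proof of Theorem 4

We use two classical results on the box $\Omega$.

- **Jackson's theorem** (Timan, 1963, Chapter 5). A function that is $C^r$ near $\Omega$ can be approximated uniformly on $\Omega$ from $\mathcal P_d$, with error at most $cd^{-r}$ times its $C^r$ norm.
- **Markov's inequality in $L^2$** (Hille et al., 1937, applied in each coordinate). Every $q\in\mathcal P_d$ satisfies $\|\nabla q\|_{L^2(\nu)}\le cd^2\|q\|_{L^2(\nu)}$.

Write $s_y(x)=s(y,B^\top x)$, and let $q_{y,d}$ be its projection onto $\mathcal P_d$ given $Y=y$. The density of $X$ given $Y=y$ is bounded below on $\Omega$, uniformly for $y\in J$. Jackson's theorem therefore gives $\|q_{y,d}-s_y\|_{L^2(\nu)}=O(d^{-r})$ uniformly on $J$.

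Apply Markov's inequality to $q_{y,2d}-q_{y,d}$ and sum over the degrees $d,2d,4d,\dots$. The gradients converge in $L^2(\nu)$, necessarily to the weak gradient of $s_y$, and
$$\|\nabla q_{y,d}-\nabla s_y\|_{L^2(\nu)}=O(d^{2-r}).$$
Thus $R_J=R_\infty+O(d^{2-r})$, where
$$R_\infty=\int_J\int\nabla s_y\nabla s_y^\top\,d\nu\;\pi(y)\,dy.$$

For large $J$, the range of $R_\infty$ is $\mathcal W=\operatorname{span}\{\nabla s_y(x):y\in I,\ x\in\Omega\}$, which lies in $\mathcal S_B$. Because $\Omega$ is convex, $s_y(x)$ depends on $x\in\Omega$ only through its projection onto $\mathcal W$. By (5), $\mathcal W$ is a dimension reduction subspace, so $\mathcal W=\mathcal S_B$. The perturbation expansion in Section C.4, applied to $R_\infty$, completes the proof. ∎

## References

Brillinger, D. R. (1977). The identification of a particular nonlinear time series system. *Biometrika* 64, 509–515.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

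Cook, R. D. (1998). *Regression Graphics*. Wiley.

Duan, N. and Li, K.-C. (1991). A bias bound for least squares linear regression. *Statist. Sinica* 1, 127–136.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* 20, 272–276.

Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3, 729–739.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20, 1040–1061.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Kereta, Ž., Klock, T. and Naumova, V. (2021). Nonlinear generalization of the monotone single index model. *Inf. Inference* 10. arXiv:1902.09024.

Klock, T., Lanteri, A. and Vigogna, S. (2021). Estimating multi-index models with response-conditional least squares. *Electron. J. Stat.* 15. arXiv:2003.04788.

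Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* 37, 1272–1298.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107, 168–179.

Masioti, M., Davies, J., Shaker, A. and Prendergast, L. A. (2022). Slice weighted average regression. arXiv:2209.04616.

Newey, W. K. and Ruud, P. A. (2005). Density weighted linear least squares. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Sasaki, H., Tangkaratt, V., Niu, G. and Sugiyama, M. (2018). Sufficient dimension reduction via direct estimation of the gradients of logarithmic conditional densities. *Neural Comput.* 30, 477–504.

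Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64, 363–410.

Zhang, N., Yu, Z. and Wu, Q. (2019). Overlapping sliced inverse regression for dimension reduction. *Anal. Appl.* 17, 715–736.
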